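# The Feedback Gain of Filter-and-Forward Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless feedback raises the capacity of a point-to-point Gaussian channel by at most half a bit and by at most a factor of two. Seen from its two ends, a network of filter-and-forward relays is such a channel. We ask whether the two bounds survive when the relays have average power constraints and their strictly causal, time-invariant FIR filters are optimized separately with and without destination-to-source feedback. Neither does. For $m$ relays and independent ARMA noises with positive spectra, the best rate with feedback is at most $\lfloor m/2\rfloor+1$ times the best rate without it, plus a constant depending only on $m$. No smaller factor is possible. For series-parallel networks the factor is one. The ratio can grow linearly in $m$ even when all noises are white: we construct networks with $6K-5$ relays in which it is at least $K/3-o(1)$ at high rates. In these networks an explicit linear feedback scheme comes within $1.05K$ bits of the capacity under arbitrary relaying.

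## I. Introduction

Feedback makes coding over a Gaussian channel much simpler, as Schalkwijk and Kailath (SK) showed [2], but it adds little to the rate. For any noise covariance, it increases capacity by at most half a bit [3] and by at most a factor of two, a bound due to Pinsker and Ebert [4]. The feedback capacity of stationary channels was given a spectral form in [5], with recent refinements in [6], [7]. Its connection with the Bode integral is developed in [8].

Networks of Gaussian channels with linear nodes go back to Elias [9]. Without feedback, time-invariant relay filters are designed in [10], and general amplify-and-forward networks are studied in [11]. Amplify-and-forward can fall arbitrarily far below the cut-set bound, whereas nonlinear relaying stays within a constant of it in white noise [12]. The best single route through $m$ relays is guaranteed, up to a constant, a fraction $1/(\lfloor m/2\rfloor+1)$ of the capacity, and this fraction is tight [13].

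Unbounded feedback gains are known for channels with several messages [14], [15]. With one message, white noise and unrestricted relays, the gain is bounded by a constant depending on the network size [12], [16]. Linear relaying with destination-to-source feedback was studied for one relay by Bross and Wigger [17]. Agrawal, Love and Balakrishnan [1] extended it to networks of finite impulse response (FIR) relays with autoregressive moving average (ARMA) noise, by treating the network as a virtual point-to-point link with colored noise.

That reduction raises a question that we have not found in the literature: *does the virtual link obey the half-bit and factor-of-two bounds?* It differs from an ordinary link through the relay power constraints. These contain a cross term between the source signal and the relay noise [1, Lemma 1], which is absent without feedback.

In this work we show that the cross term defeats both bounds. Let $C_{\rm FB}$ and $C_0$ be the best rates with and without noiseless feedback, each optimized over strictly causal, time-invariant FIR relay filters of any length. For independent ARMA noises with positive spectra, we prove that

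$$C_{\rm FB}\le \kappa\,(C_0+c_m),$$

where $c_m$ depends only on the number $m$ of relays and $\kappa\le\lfloor m/2\rfloor+1$ depends only on the graph. The three-terminal, parallel and series networks of [1] have $\kappa=1$. In general the factor $\lfloor m/2\rfloor+1$ cannot be reduced. Thus, with suitably colored noise, two relays break the half-bit bound and four break the factor-of-two bound. With white noise at every node, the ratio $C_{\rm FB}/C_0$ can still be of order $m$.

In our examples, later relays forward the noise of earlier ones so that it cancels at the destination, as in Black's feedforward amplifier [18]. This noise is too strong for the power budgets of the later relays. With feedback, the source learns the noise and cancels it at their inputs. The main work is to prove that no choice of filters does nearly as well without feedback.

Section II gives the model and reduces it to the frequency domain. Section III proves the general bound. Section IV treats series-parallel networks and the two constructions, and Section V concludes.

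### Notation

Logarithms are to base two, and $\log^{\pm}a=\max(0,\pm\log a)$. The unit delay is $D$, and filters are evaluated at $D=e^{\mathrm i\omega}$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $|\Omega|$ is the fraction of frequencies in a set $\Omega$. The *amplitude* of a signal is the square root of its spectrum. By Jensen's formula, every polynomial $\Phi$ with $\Phi(0)=1$ satisfies

$$\int\log^-|\Phi|\le\int\log^+|\Phi|. \tag{1}$$

*Definition 1:* A *route* is a directed path from source to destination. A *cut* is a set of edges that meets every route. The *crossing number* $\kappa$ is the largest number of edges that a route shares with an inclusion-minimal cut.

*Definition 2:* A network is *series-parallel* if it is built from single edges by two-terminal series and parallel compositions.

## II. Mathematical Formulation

### A. Network Model

We use the network model of [1]. A directed acyclic graph contains the source $0$, relays $1,\dots,m$, the destination $m+1$, and at least one route. Node $j$ receives $u_j$ and transmits $v_j$, where

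$$v_0=x,\qquad u_j=\sum_{i\to j}v_i+w_j,\qquad v_j=H_j(D)u_j,\qquad y=u_{m+1}.$$

Each relay filter $H_j$ is a real polynomial with $H_j(0)=0$. The noises $w_j$ are independent, zero-mean, stationary Gaussian ARMA processes with continuous spectra $S_j(\omega)>0$. We write $z=w_{m+1}$, and take the relays to be in steady state.

Let $L$ be the largest total number of taps along a directed path, and put $N'=N+L$. The source transmits in slots $1,\dots,N$ and is otherwise silent. With feedback, $x[k]$ is a function of the uniform message $\theta$ and $y[1],\dots,y[k-1]$. Without feedback, it is a function of $\theta$ alone. The destination decodes from $y[1],\dots,y[N']$. The power constraints are

$$\frac1{N'}\sum_{k=1}^{N'}E\big[v_i^2[k]\big]\le\rho_i,\qquad i=0,\dots,m,$$

with budgets $\rho_i>0$.

For fixed filters, a rate is achievable if the error probability can be made to vanish as $N\to\infty$. The suprema of achievable rates over all filters, with and without feedback, are $C_{\rm FB}$ and $C_0$. The encoder and decoder need not be linear.

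### B. Problem Reformulation

By linearity,

$$v_i=p_ix+\sum_jT_{ij}w_j,\qquad y=gx+n,\qquad n=\sum_jq_jw_j,$$

where $p_i$, $T_{ij}$, $q_j$ and $g$ are sums of path gains. The effective noise $n$ has spectrum $S_n=\sum_j|q_j|^2S_j\ge S_{m+1}$.

Feedback reveals the past of $n$ to the source. Following [3], consider $x=Bn+s$, where $s$ is independent of the noises and has spectrum $S_s$. Then $v_i$ has spectrum $P_i$ and $y$ has spectrum $\Gamma S_n$, where

$$P_i=|p_i|^2S_s+\sum_j|T_{ij}+Bp_iq_j|^2S_j,\qquad 
\Gamma=|1+Bg|^2+\frac{|g|^2S_s}{S_n}. \tag{2}$$

The next two lemmas adapt arguments of [3], [5] to several power constraints.

**Lemma 1.** *Fix the relay filters. Let $B$ be a real rational function with $B(0)=0$ and no poles in the closed unit disc. Let $S_s\ge0$ be continuous and even. If $\int P_i<\rho_i$ for all $i$, then $C_{\rm FB}\ge\frac12\int\log\Gamma$. If $B=0$, the same bound holds for $C_0$.*

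*Proof.* Adding a small constant to $S_s$ preserves the constraints and does not decrease $\Gamma$, so assume $S_s>0$. Then $\Gamma>0$ everywhere. By continuity we may also assume that $B$ is a polynomial.

Draw Gaussian codewords $\mathbf s$ of length $N$ with spectrum $S_s$. Send $\mathbf x=\mathbf s+\mathbf B\mathbf n$, so that

$$\mathbf y=\mathbf G\mathbf s+(\mathbf I+\mathbf G\mathbf B)\mathbf n .$$

Here $\mathbf G$ and $\mathbf B$ are the convolution matrices of $g$ and $B$, of sizes $N'\times N$ and $N\times N'$. Since $\det(\mathbf I+\mathbf{GB})=1$, we have $I(\mathbf s;\mathbf y)=\frac12\log(\det\mathbf K_y/\det\mathbf K_n)$, where $\mathbf K$ denotes covariance.

The eigenvalues of $\mathbf K_y$ are bounded above and away from zero, uniformly in $N$. The lower bound follows from the identity $\mathbf a=(\mathbf I+\mathbf{GB})^T\mathbf a-\mathbf B^T\mathbf G^T\mathbf a$. Apart from boundedly many rows and columns at its two ends, $\mathbf K_y$ is the Toeplitz matrix of $\Gamma S_n$. Szegő's theorem therefore gives $I(\mathbf s;\mathbf y)/N'\to\frac12\int\log\Gamma$.

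The Gaussian information density has variance $O(N)$, so random coding achieves every smaller rate. The average power of node $i$ given $\mathbf s$ is a quadratic function of $\mathbf s$ with mean $\int P_i+o(1)$ and variance $O(1/N)$. Hence most codebooks also meet all the power constraints. ∎

**Lemma 2.** *If $R<C_{\rm FB}$, there are relay filters, a continuous complex function $B(\omega)$ and a continuous $S_s\ge0$ for which the $P_i$ in (2) are even and*

$$\int P_i\le2\rho_i\quad\text{for all } i,\qquad R\le\int\log(1+\sqrt\Gamma).$$

*If $R<C_0$, one can take $B=0$.*

*Proof.* Fix filters and a reliable sequence of codes with rate above $R$. For a signal $a$, put $\hat a(\omega)=N'^{-1/2}\sum_{k=1}^{N'}a[k]e^{\mathrm ik\omega}$. Let $\|\cdot\|$ denote root mean square.

Causality gives $h(\mathbf y\mid\theta)=h(\mathbf n)\ge\frac{N'}2\int\log(2\pi eS_n)$. Apply Hadamard's inequality in the Fourier basis with frequencies $\omega+2\pi l/N'$, and average over $\omega$. This gives $h(\mathbf y)\le\frac{N'}2\int\log(2\pi e\|\hat y\|^2)$. By Fano's inequality, for large $N$,

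$$R\le\int\log\big(\|\hat y\|/\sqrt{S_n}\big). \tag{3}$$

Project the noise in $v_i$ onto the whole process $n$:

$$\sum_jT_{ij}w_j=\phi_in+\nu_i,\qquad \phi_i=\sum_jT_{ij}\bar q_jS_j/S_n .$$

The process $\nu_i$ is independent of $(\theta,n)$, and hence of $(x,n)$. In these terms, $P_i=|p_iB+\phi_i|^2S_n+|p_i|^2S_s+S_{\nu_i}$.

The filter $\phi_i$ is rational without poles on the circle, so its impulse response is summable. Thus $\|\widehat{\phi_in}-\phi_i\hat n\|\to0$ uniformly in $\omega$. By Fejér's theorem, $\|\hat n\|^2\to S_n$ and $\|\hat\nu_i\|^2\to S_{\nu_i}$ uniformly.

Put $\zeta=\hat n/\|\hat n\|$. Define $B$ and $S_s$ by the orthogonal decomposition

$$\hat x=B\sqrt{S_n}\,\zeta+\tilde s,\qquad S_s=\|\tilde s\|^2 .$$

Both are continuous, $B(-\omega)=\overline{B(\omega)}$, and $S_s$ is even. Without feedback, $B=0$. Since $x$ vanishes outside $[1,N]$, we have $\widehat{p_ix}=p_i\hat x$ exactly. Therefore

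$$\hat v_i=(p_iB+\phi_i)\sqrt{S_n}\,\zeta+p_i\tilde s+\hat\nu_i+o(1).$$

The first three terms are orthogonal, and the error does not depend on the code. So $\|\hat v_i\|=\sqrt{P_i}+o(1)$ uniformly, and likewise $\|\hat y\|=\sqrt{\Gamma S_n}+o(1)$. Parseval's identity gives $\int\|\hat v_i\|^2\le\rho_i$. Together with (3), this proves the lemma. ∎

When $B=0$, the $P_i$ are the spectra produced by a stationary input independent of the noises. We will argue directly about that stationary network, using the *load*

$$W=1+\sum_i\frac{P_i}{\rho_i},\qquad P_i\le W\rho_i,\qquad \int W\le 2m+3 . \tag{4}$$

By concavity, $\int\log W\le\log(2m+3)$.

## III. Channel Output Feedback for a General Relay Network

Given positive spectra $Q_0,\dots,Q_m$, define at each frequency the signal-to-noise ratio of the best bottleneck,

$$\beta=\max_{\text{routes}}\ \min_{(i,j)\in\text{route}}\frac{Q_i}{S_j}.$$

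We compare both $C_0$ and $C_{\rm FB}$ with $\frac12\int\log(1+\beta)$.

### A. A Lower Bound without Feedback

**Proposition 1.** *If the $Q_i$ are positive, continuous and even, with $\int Q_i<\rho_i$, then*

$$C_0\ge\frac12\int\log(1+\beta)-\frac m2-\frac12\log(m+1).$$

*Proof.* At each frequency choose the first maximizing route in a fixed order, and call its nodes active. Put $S_s=Q_0$. For an inactive relay put $a_j=0$, and for an active one put

$$a_j=Q_j\Big/\Big(S_j+\sum_{i\to j,\ i\text{ active}}Q_i\Big).$$

The $a_j$ are bounded, measurable and even. For the moment, give relay $j$ the gain $\sqrt{a_j}e^{\mathrm i\varphi_j}$, with independent uniform phases $\varphi_j$.

Distinct paths between two nodes use distinct sets of relays, so their gains are orthogonal. Mean spectra therefore add at each receiver, and an active node transmits mean spectrum $Q_j$.

Consider the fraction of a mean spectrum that is due to $x$. At an active receiver, it is at least $\beta/(1+\beta)$ times the smallest such fraction among its active predecessors. Writing $S_y=\Gamma S_n$, we obtain

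$$\frac{E[S_n]}{E[S_y]}\le1-\Big(\frac\beta{1+\beta}\Big)^{m+1}\le\frac{m+1}{1+\beta}.$$

In each phase, $S_y$ has the form $\alpha+\alpha'\cos(\varphi-\varphi_0)$ with $|\alpha'|\le\alpha$. Its mean logarithm in that phase is

$$\log\frac{\alpha+\sqrt{\alpha^2-\alpha'^2}}2\ge\log\alpha-1 .$$

Averaging one phase at a time gives $E[\log S_y]\ge\log E[S_y]-m$. Also $E[\log S_n]\le\log E[S_n]$. Hence

$$E[\log\Gamma]\ge\log(1+\beta)-m-\log(m+1).$$

It remains to realize these averages with FIR filters. The Fejér means of $a_j$ converge to $a_j$ boundedly and almost everywhere. By the Fejér–Riesz theorem, each equals $|F_j|^2$ for a real polynomial $F_j$. Take $H_j=D^{d^j}F_j$.

As $d\to\infty$, the vector $(\omega,d\omega,\dots,d^m\omega)$ becomes uniformly distributed on the torus. So $\int P_i$ and $\int\log\Gamma$ converge to their phase averages. Now let the order of the Fejér means grow, and apply dominated convergence and Lemma 1. ∎

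### B. An Upper Bound on the Feedback Gain

The next proof uses a cut made of weak edges, as in [13]. A determinant identity then shows that the number of crossings by a single route controls the rate.

**Proposition 2.** *At any frequency where $P_i\le4Q_i$ for all $i$,*

$$\Gamma\le\big[9(m+1)^3(1+\beta)\big]^{\kappa}.$$

*Proof.* Put $B_\pm=B\pm\sqrt{S_s/S_n}$. By the parallelogram law, $\Gamma$ and $P_i$ are the averages of their values at the two pairs $(B_\pm,0)$. It therefore suffices to bound $|1+B_\pm g|^2$. Fix a sign and let $\bar{\mathbf T}=\mathbf T+B_\pm\mathbf p\mathbf q^T$. Then

$$\sum_j|\bar T_{ij}|^2S_j\le2P_i\le8Q_i. \tag{5}$$

The edges with $Q_i/S_j\le\beta$ form a cut. Choose a minimal cut within it. Let $\Delta_{ji}=1$ if $(i,j)$ is in this cut, and $\Delta_{ji}=0$ otherwise.

By acyclicity, $\boldsymbol\Delta\mathbf T$ is nilpotent. The matrix determinant lemma gives

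$$\det(\mathbf I+\tau\boldsymbol\Delta\bar{\mathbf T})
=1+B_\pm\sum_{r\ge1}(-1)^{r-1}\tau^r\,\mathbf q^T(\boldsymbol\Delta\mathbf T)^{r-1}\boldsymbol\Delta\mathbf p .$$

Let route $\pi$ have gain $H_\pi$ and contain $c(\pi)$ cut edges. The product $\mathbf q^T(\boldsymbol\Delta\mathbf T)^{r-1}\boldsymbol\Delta\mathbf p$ counts $H_\pi$ once for each choice of $r$ of these edges. Thus

$$\det(\mathbf I+\tau\boldsymbol\Delta\bar{\mathbf T})=1+B_\pm\sum_\pi H_\pi\big[1-(1-\tau)^{c(\pi)}\big].$$

Since $1\le c(\pi)\le\kappa$, this polynomial has degree at most $\kappa$ and equals $1+B_\pm g$ at $\tau=1$. So $\boldsymbol\Delta\bar{\mathbf T}$ has at most $\kappa$ nonzero eigenvalues $\lambda$, and $1+B_\pm g=\prod(1+\lambda)$.

The matrix $\boldsymbol\Delta\bar{\mathbf T}$ is similar to the product of the matrices $[\Delta_{ji}\sqrt{Q_i/S_j}]$ and $[\bar T_{ij}\sqrt{S_j/Q_i}]$. The first has Frobenius norm at most $(m+1)\sqrt\beta$. By (5), the second has Frobenius norm at most $\sqrt{8(m+1)}$. The Cauchy–Schwarz inequality now gives

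$$|1+\lambda|^2\le\Big(1+\sqrt{8(m+1)^3\beta}\Big)^2\le9(m+1)^3(1+\beta).\qquad∎$$

**Theorem 1.** *Every network of Section II-A satisfies*

$$C_{\rm FB}\le\kappa\,(C_0+c_m),\qquad c_m=\frac m2+2\log(m+1)+3,$$

*and $\kappa\le\lfloor m/2\rfloor+1$.*

*Proof.* Let $R<C_{\rm FB}$. Apply Lemma 2, and put $Q_i=(P_i+\rho_i)/4$. Both propositions apply, so

$$R\le1+\kappa\Big[\log3+\frac32\log(m+1)+\frac12\int\log(1+\beta)\Big]\le\kappa(C_0+c_m).$$

For the last claim, delete a minimal cut and consider the set of nodes still reachable from the source. The edges leaving this set form a cut contained in the given one, so the two coincide. Hence no node is both the head of one cut edge and the tail of another. The cut edges on a route are therefore vertex-disjoint, and a route has at most $m+2$ nodes. ∎

## IV. Specialized Results

### A. Relays in Series and in Parallel

**Corollary 1.** *In a series-parallel network, $C_{\rm FB}\le C_0+c_m$.*

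*Proof.* A minimal cut of a series composition is a minimal cut of one part. A minimal cut of a parallel composition is a union of minimal cuts, one from each part. By induction, $\kappa=1$. ∎

This covers the three-terminal, parallel and series configurations of [1], including their direct link.

### B. Bridged Relays with Moving Average Noise

Fix $K\ge2$, and form $K$ branches. Branches $1$ and $K$ are single relays, and each other branch consists of two relays in series. The first relay of each branch hears the source and the outputs of all earlier branches. The destination hears the outputs of all branches.

There are $2K-2$ relays. For $K=2$ this is the diamond network with an edge between its relays. If branch $j$ has gain $G_j$, then

$$g=\prod_{j=1}^K(1+G_j)-1 .$$

**Theorem 2.** *For every $K\ge2$, $\delta\in(0,1)$ and $t\ge4$, this graph has power budgets and moving average noises, white at the destination, for which*

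$$C_{\rm FB}\ge(1-\delta)K\log t-O(1),\qquad C_0\le(1+2K\delta)\log t+O(1).$$

*The constants depend only on $K$ and $\delta$.*

*Proof.* *1) Parameters.* Let $J_1\subset J_2$ be the sets of frequencies within $\pi\delta/4$ and $\pi\delta/2$ of $\{0,\pm\pi\}$. Then $|J_2|=\delta$.

For $0<\tau<1/2$ there is a real polynomial $A_\tau$ in $D^2$, without zeros in the closed unit disc, such that

$$A_\tau(0)=1,\qquad |A_\tau|\ge\tau\ \text{ on the circle},\qquad |A_\tau|\le2\tau\ \text{ off }J_1 .$$

To construct it, choose a smooth, even, $\pi$-periodic function of mean zero that is at least $\log(3\tau/2)$, with equality off $J_1$. Take the outer function with this log-modulus and value one at the origin. Its Taylor series converges uniformly on the closed disc, and a long enough truncation has the stated properties.

Let $\epsilon\in(0,1/2)$, to be fixed in terms of $K$ and $\delta$. Put

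$$A=A_{1/t},\qquad F=A_{\epsilon^K/2},\qquad \Lambda=1+\max|F|,\qquad \sigma_j=\Lambda(t/\epsilon)^{K-j}.$$

The destination noise has unit variance. Each relay of branch $j$ has noise spectrum $\sigma_j^2\Psi$ and budget $\gamma t^2\sigma_j^2$. The source has budget $\gamma t^2\sigma_1^2$. Here $\Psi$ is an even trigonometric polynomial, hence a moving average spectrum, with

$$0<\Psi\le1,\qquad \Psi\ge\tfrac12\ \text{ off }J_2,\qquad \Psi\le\eta\ \text{ on }J_1 .$$

The constant $\gamma$ will depend only on $K$, and $\eta>0$ is chosen last.

*2) With feedback.* Set $G_j=A-1$, using the filters $D$ and $(A-1)/D$ in a two-relay branch. Take

$$B=(F-1)/A^K,\qquad S_s=\epsilon^{2K}|B|^2S_n .$$

Let $\xi_j$ be the noise of branch $j$ referred to its input. Its spectrum is at most $2\sigma_j^2\Psi$. For $1\le j\le K+1$, let $e_j$ be $x$ plus the outputs of the branches before $j$. Then

$$e_{j+1}=Ae_j+(A-1)\xi_j,\qquad n=z+(A-1)\sum_iA^{K-i}\xi_i .$$

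Substituting $x=Bn+s$ gives

$$e_j=A^{j-1}s+(F-1)A^{j-1-K}z+(A-1)\Big[F\sum_{i<j}A^{j-1-i}\xi_i+(F-1)\sum_{i\ge j}A^{j-1-i}\xi_i\Big].$$

We bound the amplitudes of these terms, with constants depending only on $K$.

- The $z$ term has amplitude at most $\Lambda t^{K+1-j}$. This is at most $t\sigma_j$ for $j\le K$, and equals $\sigma_K$ for $j=K+1$.
- Off $J_1$, we have $|A-1|\le2$, $|F|\le\epsilon^K$ and $|A|^{j-1-i}\sigma_i\le2^K\epsilon^{i-j}t\sigma_j$. For $i<j$, the factor $F$ absorbs $\epsilon^{i-j}$. So every $\xi_i$ term has amplitude $O(t\sigma_j)$. On $J_1$ the same holds once $\eta$ is small enough.
- The amplitude of $A^{j-1}s$ is $\epsilon^K$ times that of $A^{j-1}Bn$. The latter consists of the same $z$ and $\xi_i$ terms, with $F-1$ in both sums. The factor $\epsilon^K$ now absorbs $\epsilon^{i-j}$, so the same bounds hold.

The source sends $e_1$, and branch $j$ outputs $e_{j+1}-e_j$. The first relay of a two-relay branch sends a delayed copy of $e_j$ plus its own noise. Hence all power constraints hold strictly for some $\gamma=\gamma(K)$.

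We have $\Gamma=|1+Bg|^2+\epsilon^{2K}|Bg|^2\ge\epsilon^{2K}/2$ everywhere. Off $J_1$, $|Bg|\ge\frac14(t/2)^K$. Lemma 1 gives the bound on $C_{\rm FB}$.

*3) Without feedback.* Let $R<C_0$ and apply Lemma 2. By (4), $\int W\le4K$. So the set $\Omega=\{W\le4K/\delta\}\setminus J_2$ has $|\Omega|\ge1-2\delta$.

For $i<j$, the noise of the first relay of branch $i$ reaches the output of branch $j$. On $\Omega$, the bound on the spectrum of that output gives

$$\Big|G_iG_j\prod_{i<l<j}(1+G_l)\Big|^2\le\frac{8K}{\delta}\cdot\frac{\gamma t^2\sigma_j^2}{\sigma_i^2}\le\frac{8K\gamma\epsilon^2}{\delta}. \tag{6}$$

Fix $\epsilon$ so that the last expression is below $4^{-K}$. Then at most one index has $|1+G_j|<1/2$. Otherwise, two successive such indices would make every factor in (6) at least $1/2$ in modulus.

Expand $g$ as a telescoping sum, with the exceptional index first if there is one. This gives

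$$|g|\le2^K\sum_j\Big|G_j\prod_{l\ne j}(1+G_l)\Big|.$$

The $j$th product is the total gain of the routes through branch $j$. These are exactly the routes using a certain edge $(a,b)$: the edge from the source if $j=1$, the edge to the destination if $j=K$, and the internal edge otherwise. The product therefore equals $p_aq_b$, and on $\Omega$,

$$\frac{|p_aq_b|^2S_s}{S_n}\le\frac{P_a}{S_b}=O(t^2).$$

So $\Gamma=O(t^2)$ on $\Omega$. At every frequency, $y$ is a sum of $K$ branch outputs and unit noise, so $\Gamma\le\Gamma S_n=O(t^{2K})W$. Integrating gives $R\le(1+2K\delta)\log t+O(1)$. ∎

**Corollary 2.** *Let $m\ge2$. The smallest $\alpha$ for which $C_{\rm FB}-\alpha C_0$ is bounded above over all $m$-relay networks of Section II-A is $\lfloor m/2\rfloor+1$.*

*Proof.* Theorem 1 shows that this value works. To exclude smaller ones, use Theorem 2 with $K=\lfloor m/2\rfloor+1$, small $\delta$ and $t\to\infty$. If $m$ is odd, add an isolated relay. ∎

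### C. Relays with White Noise

The preceding construction relies on a deep notch in the relay noise. We now show that the feedback gain is unbounded without any noise memory.

The network has levels $j=1,\dots,K-1$, each with six relays $\mathsf r_j,\mathsf r_j',\mathsf a_j,\mathsf a_j',\mathsf b_j,\mathsf b_j'$. Level $K$ has one relay $\mathsf r_K$. Define

$$e_j=x+\sum_{i<j}(v_{\mathsf a_i}+v_{\mathsf a_i'}),\qquad f_j=\sum_{i<j}(v_{\mathsf b_i}+v_{\mathsf b_i'}),\qquad o_j=v_{\mathsf r_j'} .$$

The edges, noises and budgets are as follows.

| Node | Hears | Noise variance | Budget |
|---|---|---|---|
| source | | | $4t^2\sigma_1^2$ |
| $\mathsf r_j$, $j<K$ | $e_j$ | $\sigma_j^2$ | $4t^2\sigma_j^2$ |
| $\mathsf r_j'$ | $v_{\mathsf r_j}$ | $\sigma_j^2$ | $4t^2\sigma_j^2$ |
| $\mathsf a_j$ | $e_j$ | $\eta^2$ | $\gamma\sigma_j^2$ |
| $\mathsf a_j'$ | $e_j+o_j$ | $\eta^2$ | $\gamma\sigma_j^2$ |
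| $\mathsf b_j,\mathsf b_j'$ | $f_j+o_j$ | $\eta^2$ | $\gamma\sigma_j^2$ |
| $\mathsf r_K$ | $e_K$ | $\eta^2$ | $4t^2$ |
| destination | $v_{\mathsf r_K}+\sum_{j<K}(o_j+v_{\mathsf b_j})$ | $1$ | |

Here $\log\sigma_j=\ell^{K-j}$ for $j<K$, with $\ell\ge2$, and $\sigma_K=1$.

**Theorem 3.** *For every $K\ge2$ and $t\ge2$, there are $\gamma,\eta>0$ and $\ell$ such that this white-noise network with $6K-5$ relays satisfies*

$$C_{\rm FB}\ge K\log t,\qquad C_0\le3\log t+\frac K2\log(432K)+1 .$$

*Its capacity with feedback and arbitrary relay operations is at most $K\log t+1.05K$.*

*Proof.* *1) Transfer functions.* Let $G_j=H_{\mathsf r_j}H_{\mathsf r_j'}$. Let $g_j$ be the gain from $e_j$ to $y$, so that $g_1=g$ and $g_K=H_{\mathsf r_K}$. The gain from $o_j$ to $y$ along paths using only $\mathsf b$ and $\mathsf b'$ relays, excluding the direct edge, is

$$h_j=H_{\mathsf b_j}+(H_{\mathsf b_j}+H_{\mathsf b_j'})\chi_j,$$

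where $\chi_j$ is a fixed polynomial in the filters of later levels. Put

$$A_j=1+H_{\mathsf a_j}+H_{\mathsf a_j'}(1+G_j),\qquad A_j'=1+h_j+H_{\mathsf a_j'}g_{j+1},\qquad M_j=G_jH_{\mathsf a_j'}g_{j+1}.$$

Then $A_j$ is the gain from $e_j$ to $e_{j+1}$, and $A_j'$ is the gain from $o_j$ to $y$. Moreover,

$$g_j=G_j(1+h_j)+A_jg_{j+1}=G_jA_j'+A_jg_{j+1}-M_j . \tag{7}$$

*2) With feedback.* Give every $\mathsf r$ and $\mathsf r'$ relay the filter $D$. For $j=K-1,\dots,1$, set

$$H_{\mathsf a_j'}=tD,\qquad H_{\mathsf a_j}=-tD(1+D^2),\qquad H_{\mathsf b_j}=-H_{\mathsf b_j'}=-tDg_{j+1}.$$

Then $A_j=A_j'=1$, and (7) yields $1-tDg_j=(1-tD^3)(1-tDg_{j+1})$. With $B=-tD$ and $S_s=0$,

$$1+Bg=(1-tD^3)^{K-1}(1-tD^2),\qquad \frac12\int\log\Gamma=K\log t .$$

Each factor plays the role of one SK loop.

To check the powers, first take $\eta=0$. The process $\xi_j=D^2w_{\mathsf r_j}+Dw_{\mathsf r_j'}$ is white with variance $2\sigma_j^2$. We have $f_j=0$, $n=z+\sum_j\xi_j$ and $e_{j+1}=e_j+tD\xi_j$. Since $e_1=-tDn$,

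$$e_j=-tD\Big(z+\sum_{j\le i<K}\xi_i\Big),\qquad o_j=D^2e_j+\xi_j .$$

The noises of all earlier levels have cancelled from $e_j$.

Because $\sigma_i\ge2\sigma_{i+1}$, the variance of $e_j$ is at most $\frac83t^2\sigma_j^2$. Those of $v_{\mathsf r_j}$ and $o_j$ are at most $\frac{19}6t^2\sigma_j^2$. The filters depend only on $K$ and $t$, so the other relays of level $j$ use power at most $(\gamma-2)\sigma_j^2$ for some $\gamma=\gamma(K,t)$.

Now choose $\eta=\eta(K,t)>0$ so that the remaining noises add at most one to each power. Lemma 1 gives $C_{\rm FB}\ge K\log t$ for every $\ell\ge2$.

For arbitrary relay operations, apply the cut-set bound [19] with the relays $\mathsf r_j',\mathsf b_j,\mathsf b_j'$ on the destination side. The only edges crossing forward are $\mathsf r_j\to\mathsf r_j'$ and the edge from $\mathsf r_K$ to the destination. The bound is $\frac K2\log(1+4t^2)\le K\log t+1.05K$.

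*3) The rate without feedback.* Let $R<C_0$ and apply Lemma 2. The filters are now arbitrary. Let $X_j$ be the amplitude of $e_j$, and put $Z=\sqrt{S_n}\ge1$ and $\tau=2t\sqrt W$. Write

$$\mu_j=\max(|H_{\mathsf a_j}|,|H_{\mathsf a_j'}|),\qquad \mu_j'=\max(|H_{\mathsf b_j}|,|H_{\mathsf b_j'}|).$$

The signal $e_j$ is independent of the noises of level $j$ and later levels. Keeping one independent component at a time gives

$$X_{j+1}\ge\max\big(|A_j|X_j,\ |G_jH_{\mathsf a_j'}|\sigma_j,\ |H_{\mathsf r_j'}H_{\mathsf a_j'}|\sigma_j,\ \mu_j\eta\big), \tag{8}$$

$$Z\ge\max\big(|G_j|,|H_{\mathsf r_j'}|\big)\,|A_j'|\sigma_j,\qquad |H_{\mathsf r_j}|X_j\le\tau\sigma_j . \tag{9}$$

Let $\lambda_j=|g_j|X_j/Z$. Then $\Gamma=1+\lambda_1^2$ and $\lambda_K\le\tau$. Multiply the last expression in (7) by $X_j/Z$. By (8) and (9), its three terms have moduli at most $\tau$, $\lambda_{j+1}$ and $\tau\lambda_{j+1}$. The third is also at most one outside the set

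$$\Omega_j=\{|M_j|X_j>Z\}.$$

If $\omega$ lies in exactly $r$ of these sets, induction gives $\lambda_1\le3^{K-1}\tau^{1+r}$. So $1+\sqrt\Gamma\le3^K\tau^{1+r}$. Since $1+r\le K$ and $\int W\le12K$,

$$R\le\Big(1+\sum_{j<K}|\Omega_j|\Big)\log t+\frac K2\log(432K). \tag{10}$$

It remains to show that $\sum_j|\Omega_j|\le2+O(1/\ell)$. On $\Omega_j$ a certain polynomial must nearly vanish. By (1), some filter of level $j$ must then be very large at other frequencies. The power constraints limit how far different levels can share those frequencies.

*4) A polynomial that is small on $\Omega_j$.* Fix $j<K$. Write $a\lesssim b$ if $a\le(2\sigma_{j+1}W)^c\,b$, where $c$ depends only on $K$ and $t$. The logarithm of this factor is nonnegative and has average $O(\ell^{-1}\log\sigma_j)$. From here on, all implied constants depend only on $K$ and $t$.

Each relay amplifies its own noise. By (4), the filters $H_{\mathsf r_j}$, $H_{\mathsf r_j'}$ and all filters of later levels have modulus $\lesssim1$, while $\mu_j,\mu_j'\lesssim\sigma_j$. All relays of later levels also have output amplitude $\lesssim1$.

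For $j<i<K$, the first expression in (7) and the bound (8) give

$$|g_i|X_i\le|1+h_i|\,|G_i|X_i+|g_{i+1}|X_{i+1}.$$

Here $|G_i|X_i$ is at most the amplitude of $o_i$, and $|g_K|X_K\le\tau$. Hence $|g_{j+1}|X_{j+1}\lesssim1$. Combining this with (8),

$$|A_jg_{j+1}|X_j\lesssim1,\qquad |M_j|\sigma_j\lesssim1,\qquad |H_{\mathsf a_j'}g_{j+1}|\lesssim1 . \tag{11}$$

The bound on the spectrum of $v_{\mathsf a_j'}$ gives $|H_{\mathsf a_j'}(1+G_j)|X_j\lesssim\sigma_j$.

Define $\Phi_j=A_jA_j'(1+G_j)$. Strict causality gives $\Phi_j(0)=1$. On $\Omega_j$, by (9) and (11),

$$|\Phi_jM_j|=|A_jg_{j+1}|\cdot|G_jA_j'|\cdot|H_{\mathsf a_j'}(1+G_j)|\lesssim\frac1{X_j}\cdot\frac Z{\sigma_j}\cdot\frac{\sigma_j}{X_j}.$$

Using $|M_j|X_j>Z\ge1$ twice, we get

$$|\Phi_j|\lesssim\frac1{X_j}<|M_j|\lesssim\frac1{\sigma_j}\qquad\text{on }\Omega_j .$$

At every frequency, (11) and the filter bounds give $|\Phi_j|\lesssim\max(1,\mu_j)\max(1,\mu_j')$. Therefore (1) implies

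$$|\Omega_j|\log\sigma_j\le\int\log^+\mu_j+\int\log^+\mu_j'+O(\ell^{-1}\log\sigma_j). \tag{12}$$

*5) Competition between levels.* Let

$$U_j=\{\mu_j>1,\ \text{and}\ \mu_i\le1\text{ for all }j<i<K\}.$$

Define $U_j'$ in the same way from $\mu'$. The $U_j$ are pairwise disjoint, and so are the $U_j'$.

On $U_j$ we use $\mu_j\lesssim\sigma_j$. Outside $U_j$, either $\mu_j\le1$, or $\mu_i>1$ for some $i>j$. In the latter case, the output bound of $\mathsf a_i$ or $\mathsf a_i'$ gives $X_i\lesssim1$ or $|1+G_i|X_i\lesssim1$. By (8), $X_i\ge\eta\mu_j\prod_{j<l<i}|A_l|$. So $\mu_j|\Theta|\lesssim1$ for one of the polynomials

$$\Theta=\prod_{j<l<i}A_l\qquad\text{or}\qquad\Theta=(1+G_i)\prod_{j<l<i}A_l,\qquad j<i<K .$$

There are fewer than $2K$ of these. Each has $\Theta(0)=1$ and $|\Theta|\lesssim1$ everywhere, since it involves only later levels. By (1), $\int\log^-|\Theta|=O(\ell^{-1}\log\sigma_j)$. Consequently

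$$\int\log^+\mu_j\le\big(|U_j|+O(1/\ell)\big)\log\sigma_j . \tag{13}$$

The same argument applies to $\mu_j'$. The noise of $\mathsf b_j$ or $\mathsf b_j'$ reaches the output of $\mathsf b_i$ or $\mathsf b_i'$ with gain equal to the product of the two filters and

$$\Theta=\prod_{j<l<i}(1+H_{\mathsf b_l}+H_{\mathsf b_l'}).$$

So $\mu_i'>1$ implies $\mu_j'|\Theta|\lesssim1$, and (13) holds with $\mu_j'$ and $U_j'$.

By (12), $|\Omega_j|\le|U_j|+|U_j'|+O(1/\ell)$. Disjointness gives $\sum_j|\Omega_j|\le2+O(1/\ell)$, uniformly over all filters. Choose $\ell$ so large that the error term contributes at most one bit to (10). This proves the bound on $C_0$. ∎

*Remark 1:* As $t\to\infty$, Theorem 3 gives $C_{\rm FB}/C_0\ge K/3-o(1)$. The factor-of-two bound therefore fails in white noise for $K\ge7$.

*Remark 2:* The half-bit bound fails in white noise already for $K=2$, that is, with seven relays. Indeed, $|\Phi_1|\lesssim\sigma_1^{-1}$ on $\Omega_1$ and $|\Phi_1|\lesssim\sigma_1^2$ elsewhere. So (1) gives $|\Omega_1|\le\frac23+O(1/\ell)$. For large $\ell$, (10) then yields $C_0\le\frac53\log t+11$, while $C_{\rm FB}\ge2\log t$.

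## V. Concluding Remarks

Relay power constraints change the role of feedback in a linear network, because the source can cancel noise that would otherwise overload the relays. Up to an additive constant, feedback leaves the filter-and-forward rate of a series-parallel network unchanged. Over general $m$-relay networks with ARMA noise, it can multiply that rate by a factor whose supremum is exactly $\lfloor m/2\rfloor+1$. In white noise the corresponding factor is still of order $m$.

We have not determined the exact factor for white noise. For $m=6K-5$ it lies between $(m+5)/18$ and $\lfloor m/2\rfloor+1$. We have also not optimized $c_m$, so the largest gain for a single relay remains open. The constructions use noiseless feedback and widely separated power levels, and the converse bounds concern time-invariant filters. How much of the gain survives noise in the feedback link, or a comparison with time-varying linear relays, is left open.
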